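\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[noend,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\alg}{\textsc{ob-cbb}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}\left(#1\right)}
\newcommand{\Rew}{\mathbf{Rew}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\mub}{\bar{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QED}{\hfill\ensuremath{\blacksquare}}

\title{Contextual Blocking Bandits with Bounded Approximate Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the contextual blocking bandit problem, the mean rewards of $k$ arms depend on which of $m$ i.i.d.\ contexts is observed, and successive plays of an arm must be separated by its delay. If the largest delay is $d$, the best competitive ratio against a clairvoyant oracle is $\alpha=d/(2d-1)$. Basu, Papadigenopoulos, Caramanis and Shakkottai attain this ratio under bandit feedback with $\alpha$-regret $\mathcal{O}(km(k+m)\log T/\Delta+d)$, where $T$ is the horizon and $\Delta$ is a gap between extreme points of a linear program. We show that both $T$ and $\Delta$ can be removed. For every $d\ge2$, we give a polynomial-time, time-oblivious algorithm whose $\alpha$-regret is $\mathcal{O}(kmd\log(d)\log(kd))$ on every instance and for every horizon. We also prove that, for large $T$, the worst-case $\alpha$-regret of any algorithm is $\Omega(km+d\min\{k,m,d\})$, and that it grows as $\sqrt{T}$ if the oracle is replaced by its usual linear relaxation. The upper bound rests on a quadratic constraint obeyed by all clairvoyant schedules, and on a rounding scheme that exactly implements fractional solutions in which contexts are overbooked.
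\end{abstract}

\section{Introduction}
Blocking bandits~\cite{BSSS19} model learning with reusable resources: a server, a worker or a vehicle that has just been assigned is unavailable for some time. Basu, Papadigenopoulos, Caramanis and Shakkottai~\cite{BPCS21} introduced the {\em contextual blocking bandit} (CBB) problem, in which the reward also depends on a random context, such as the type of the arriving task. A player who cannot see future contexts loses a constant factor against an oracle that can. They showed that the best factor is $\alpha=d/(2d-1)$, where $d$ is the largest delay, and measured the cost of learning by the {\em $\alpha$-regret}, the shortfall from $\alpha$ times the reward of the oracle.

Their main result \cite[Theorem 2]{BPCS21} bounds the $\alpha$-regret by $\mathcal{O}(km(k+m)\log T/\Delta+d)$ for $k$ arms and $m$ contexts. Here $\Delta$ is the gap between the best extreme point of a linear program (LP) and the best suboptimal one, and it can be arbitrarily small. Without blocking ($d=1$, $\alpha=1$) this form is unavoidable: the regret grows as $\log T$ on a fixed instance and as $\sqrt T$ in the worst case~\cite{LR85,LS20}.

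We prove that neither lower bound extends to any $d\ge2$. At the same optimal ratio $\alpha$, and in the same model, the $\alpha$-regret is bounded by a function of $k$, $m$ and $d$ alone. The bound is uniform over instances. In particular, it covers instances chosen as a function of $T$, on which the gaps are tiny and the ratio $\alpha$ is almost tight even when the means are known.

\subsection{Key challenges}
The analysis of \cite{BPCS21} compares the player with the LP. No such comparison can give our result, because the worst-case $\alpha$-regret against the LP is $\Omega(\sqrt{T/d})$ (Theorem~\ref{thm:hard}). The LP can keep an arm fully occupied while choosing the contexts in which the arm is played. A real schedule must leave the arm idle in order to choose, and we need to quantify this cost.

Since $\alpha$ is tight, the player cannot give up any fixed fraction of her reward, however small, to exploration or to imprecise rounding. She has one spare resource, namely the rounds in which her preferred arm is blocked. Using these rounds couples the arms, and their play rates must still be controlled exactly.

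Finally, a loss that is quadratic in the estimation error is still too large, since $\sum_t1/t$ diverges. We need to bound the loss by the product of the error and a fixed difference of true means, counted only while the error is at least of the order of that difference.

\subsection{Our contribution}
\begin{itemize}
\item For every $d\ge 2$, we give a time-oblivious, polynomial-time algorithm with $\alpha$-regret $\mathcal{O}(kmd\log(d)\log(kd))$ for all instances and horizons (Theorem~\ref{thm:main}). It has two main ingredients.
\begin{itemize}
\item {\em Rigidity of the oracle.} If a clairvoyant schedule rarely leaves an arm idle, then the contexts in which it plays that arm nearly follow the context distribution. The squared deviation is at most linear in the idle time (Theorem~\ref{thm:rigid}).
\item {\em Exact overbooking.} A fractional solution may assign mass $1+\Theta(1/d)$ to each context and still be implemented online with exactly the prescribed play probabilities (Lemma~\ref{lem:round}).
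\end{itemize}
\item We prove a lower bound of $\Omega(km+d\min\{k,m,d\})$ on the worst-case $\alpha$-regret, and a lower bound of $\Omega(\sqrt{T/d})$ against the LP (Theorem~\ref{thm:hard}).
\end{itemize}
Thus the dependence on $T$ is settled. The dependence on each of $k$, $m$, $d$, with the other two fixed, is optimal up to logarithms. We do not determine the optimal joint dependence on $d$ and $km$. Our universal constants are very large, so the bound of \cite{BPCS21} can be smaller at short horizons.

\subsection{Related work}
The full-information CBB problem is a case of online matching with reusable resources. Dickerson et al.~\cite{DSSX18} obtained the ratio $1/2$ by LP rounding with simulated availability probabilities; see also \cite{AHL12,RST20,FNS22}. Faw et al.~\cite{FPCS22} study learning with a single reusable resource when the value of each request is seen before the decision. Cheung et al.~\cite{CMSW18} combine a competitive ratio with an additive learning loss for non-reusable resources. We know of no bound for CBB with bandit feedback that improves on \cite{BPCS21}.

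Blocking bandits have been extended to matroid constraints~\cite{PC21}, stochastic delays~\cite{APBCS21} and recharging payoffs~\cite{PCS22}. The approximate regret bounds in these works grow with $T$. Bounded regret is known in other settings, for example when the optimal mean and a gap are given~\cite{BPR13}, or in online allocation with known rewards and non-reusable resources~\cite{VB21}.

We borrow several ideas. Conditioning on a delayed history, to separate the estimates from the current availability, is the {\em delayed exploitation} of \cite{BPCS21}. Comparing each round with the expected play rates of the benchmark, restricted to the available arms, appears in \cite{APBCS21}. That blocking provides free exploration was observed in \cite{BSSS19}. Curvature of the comparator set is a known source of fast rates~\cite{HLGS17}. The trade-off in Theorem~\ref{thm:rigid} parallels the square-root law for last-passage percolation near an axis~\cite{GW91}, although our proof does not use it.

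\section{Problem definition}\label{sec:def}
\paragraph{Model.} We use the model of \cite{BPCS21}. There are arms $i\in[k]$ and contexts $j\in[m]$. In round $t$ the player sees a context $j_t$, drawn independently from a known distribution $(f_j)_j$, and plays one available arm or none. Playing $i$ under $j$ yields and reveals an independent reward in $[0,1]$ with unknown mean $\mu_{i,j}$. Arm $i$ is then unavailable for the next $d_i-1$ rounds. The delays $d_i$ are known and the horizon $T$ is not. Throughout, $d=\max_id_i\ge2$.

\paragraph{Oracle.} The oracle knows the means, the horizon and the whole context sequence, but not the realized rewards, and uses an optimal schedule. Its expected reward on instance $I$ is $\Rew^*_I(T)$. The expected reward of an algorithm $\pi$ is $\Rew^\pi_I(T)$.

\paragraph{Approximate regret.} We set
\[
\alpha=\frac{d}{2d-1},\qquad \alpha\Reg^\pi_I(T)=\alpha\cdot\Rew^*_I(T)-\Rew^\pi_I(T).
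\]
With any larger ratio, linear regret is unavoidable even if the means are known \cite[Theorem 3]{BPCS21}.

\paragraph{Normalization.} For the upper bound we may assume the following. First, all $f_j$ are positive. Second, the rewards are Bernoulli, since the player can replace an observation $X$ by a coin of bias $X$. Third, all $d_i\ge2$. Indeed, an arm of delay $1$ can be replaced by two copies of delay $2$. The oracle loses nothing, as it can use one copy in odd rounds and the other in even rounds. Every schedule of the copies is feasible for the original arm, and $k$ at most doubles.

The letters $C$ and $c$ denote positive universal constants that may change between occurrences, and $x^+=\max\{x,0\}$.

\section{The full-information problem}\label{sec:full}
\paragraph{LP upper bound.} Let $z_{i,j}$ stand for the probability of playing $i$ given context $j$. In these variables, the relaxation of \cite{BPCS21} is
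\begin{equation}
\Rew^{LP}_I=\max\Big\{\sum_{i,j}f_j\mu_{i,j}z_{i,j}\ :\ \sum_jf_jz_{i,j}\le\frac1{d_i}\ \ \forall i,\quad \sum_iz_{i,j}\le1\ \ \forall j,\quad z\ge0\Big\}.\tag{\textbf{LP}}\label{lp}
\end{equation}

\paragraph{Rigidity of the oracle.} Fix $T$. From now on, $z_{i,j}$ is the expected number of times the oracle plays $i$ under $j$, divided by $f_j(T+2d)$. This deterministic vector is feasible for \eqref{lp}, and
\begin{equation}\label{eq:opt}
\Rew^*_I(T)=(T+2d)\sum_{i,j}f_j\mu_{i,j}z_{i,j}.
\end{equation}
Let $s_i=1-d_i\sum_jf_jz_{i,j}$ be the idle fraction of arm $i$. For $Z\ge0$ define
\[
\chi(Z)=\min\{Z-1,1\},\qquad H(Z)=\chi(Z)(Z-1)=\min\{(Z-1)^2,|Z-1|\}.
\]

\begin{theorem}\label{thm:rigid}
For every $T$ and every arm $i$, we have $\sum_jf_jH(d_iz_{i,j})\le340\,d_i\,s_i$.
\end{theorem}
\paragraph{Proof sketch.} Split time into blocks of length $d_i$. An arm that is never idle is played at the same position of every block, and moving to the next position costs one idle round. A quadratic potential on the positions shows that, with a unit cost per move, the oracle gains only $\mathcal{O}(\sigma^2)$ per block from a bounded, centered function of the context with variance $\sigma^2$. The theorem follows by choosing this function suitably. The full proof is in Appendix~\ref{app:rigid}. \QED

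\section{The bandit problem}\label{sec:bandit}
We describe the algorithm and then state the steps of its analysis. Complete proofs are in Appendix~\ref{app:bandit}.

\subsection{The bandit algorithm: \alg}
The algorithm, named \alg for overbooking, uses the parameters
\[
\kappa=10^{-6},\quad M=2d,\quad \eps=\frac{\kappa}{60d},\quad \eta=\frac{\eps}{2000},\quad \rho=\frac{\eta}{4(k+d)},\quad L=\lceil2\ln(1/\rho)\rceil .
\]
It may {\em rest} an arm, that is, treat it as blocked without playing it. Initially all arms are {\em free}. A free arm that is played or rested is {\em hit}. It is then {\em busy} for the next $d_i-1$ rounds, after which it is free again. Only free arms are played, so the schedule is feasible. The {\em state} is the vector of remaining busy times. In an {\em idle} round, nothing is played and each free arm $i$ is rested independently with probability $1/d_i$. The first $M$ rounds are idle. Round $t>M$ proceeds as follows, and we usually omit $t$ from the notation.

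\paragraph{Indices.} Let $n=n_{i,j}$ be the number of plays of $(i,j)$ before round $t-M$, rounded down to a power of two, or $0$ if there were none. Let $S_n$ be the sum of the first $n$ rewards of the pair. The pair is {\em mature} if $S_n\ge L$, and {\em young} otherwise. Its index is
\[
\mub_{i,j}=\frac{\lceil(\sqrt{S_n}+\sqrt L)^2\rceil}{n}\quad\text{if it is mature},\qquad\quad \mub_{i,j}=\frac{16L}{\max\{n,1\}}\quad\text{if it is young}.
\]
The confidence parameter $L$ does not grow with $t$.

\paragraph{The pool.} The {\em rule} of round $\tau$ is the procedure of that round, viewed as a randomized function of the current state, with the indices and the ghosts of round $\tau$ held fixed. In round $t$ we draw $R_t=\lceil\kappa^{-2}\ln(kt)\rceil$ independent {\em ghosts}. A ghost is the state reached by starting from the true state at the beginning of round $t-M$ and applying the rules of rounds $t-M,\dots,t-1$ with simulated contexts and coins.

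The {\em pool} is the multiset formed by the ghosts and the current state. Let $q_i$ be the fraction of the pool in which $i$ is free. For $i'\ne i$, let $q_{i,i'}$ be the fraction in which $i$ is free and $i'$ is busy. The round is {\em regular} if all these fractions are at least $\kappa$. Otherwise it is idle.

\paragraph{Regularized program.} Let $\phi_i(p)=p-\eta\int_{1/d_i}^p\chi(d_iv)\,dv$. This concave function slightly penalizes deviations from $1/d_i$. In a regular round we solve
\begin{equation}
\textbf{maximize: }\sum_{(i,j)\text{ mature}}q_if_j\mub_{i,j}\,\phi_i(p_{i,j})+\sum_{(i,j)\text{ young}}q_if_j\mub_{i,j}\,w_{i,j}\tag{\textbf{QP}}\label{qp}
\end{equation}
subject to
\begin{align}
\textstyle\sum_jf_j(p_{i,j}+w_{i,j})&\le1/d_i &&\forall i,\tag{\textbf{C1}}\label{c1}\\
\textstyle\sum_ip_{i,j}&\le1+\eps &&\forall j,\tag{\textbf{C2}}\label{c2}\\
\textstyle\sum_jf_jw_{i,j}&\le\eta/(100d_i) &&\forall i,\tag{\textbf{C3}}\label{c3}\\
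\textstyle\sum_iw_{i,j}&\le\eps &&\forall j.\tag{\textbf{C4}}\label{c4}
\end{align}
Mature pairs have $p_{i,j}\in[\rho,1]$ and $w_{i,j}=0$. Young pairs have $p_{i,j}=\rho$ and $w_{i,j}\ge0$. The point $p\equiv\rho$, $w\equiv0$ is feasible. Ties, here and below, are broken by a fixed rule that does not look at the state.

\paragraph{Overbooked rounding.} Put $x=p+w$, so that $x_{i,j}\le1$ and $\sum_ix_{i,j}\le1+2\eps$. We split $x=x'+x''$ into nonnegative parts. For each $j$, the part $x''$ holds the excess $(\sum_ix_{i,j}-1)^+$, and it is zero at one arm of largest $x_{i,j}$. Then $\sum_ix'_{i,j}\le1$ and $\sum_ix''_{i,j}\le2\eps$, and $x''_{i,j}>0$ only if $x_{i,j}\le2/3$. Define
\[
b_{i,j}=\sum_{i'\ne i}x'_{i',j}\,q_{i,i'}+\Big(1-\sum_{i'}x'_{i',j}\Big)q_i,\qquad r_{i,j}=\frac{q_i\,x''_{i,j}}{b_{i,j}},
\]
with $r_{i,j}=0$ if $x''_{i,j}=0$. Since $b_{i,j}\ge\kappa(1-x'_{i,j})$,
\begin{equation}\label{eq:r}
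r_{i,j}\le\frac{3x''_{i,j}}{\kappa},\qquad\sum_ir_{i,j}\le\frac{6\eps}{\kappa}=\frac1{10d}.
\end{equation}
Algorithm~\ref{alg:main} draws a first candidate from $x'$ and a backup from $r$. Any missing probability mass corresponds to drawing no arm.

\begin{algorithm}[h]
\DontPrintSemicolon
Let rounds $1,\dots,M$ be idle.\;
\For{$t=M+1,M+2,\dots$}{
Compute the indices, draw the ghosts and form the pool.\;
\eIf{the round is regular}{
Solve \eqref{qp} and compute $x$, $x'$ and $r$. Observe $j=j_t$.\;
Independently draw a first candidate from $(x'_{i,j})_i$ and a backup from $(r_{i,j})_i$.\;
Play the first candidate if it exists and is free. Otherwise, play the backup if it exists and is free.\;
Rest each free arm $i$ independently with probability $\beta_i=1/d_i-\sum_{j'}f_{j'}x_{i,j'}$ (this has no effect on the played arm).\;
}{Let the round be idle.\;}
}
\caption{\alg}\label{alg:main}
\end{algorithm}

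Splitting each $p_{i,j}$ at $2/d_i$ turns \eqref{qp} into a convex quadratic program, which for rational $f$ is solvable exactly in polynomial time~\cite{KTK80}. The ghosts and indices of the last $M$ rounds are stored, so round $t$ solves at most $MR_t+1$ such programs. Its running time is polynomial in $k$, $m$, $d$, $\log t$ and the encoding length of $f$.

\subsection{Analysis of the \texorpdfstring{$\alpha$}{alpha}-regret}
The first step is to show that the rounding is exact, although it uses empirical frequencies.

\begin{lemma}\label{lem:round}
For every $t>M$ there is a $\sigma$-field $\mathcal{G}_t$, which determines the indices and the pool of round $t$, such that:
\begin{itemize}
\item[(a)] Given $\mathcal{G}_t$, arm $i$ is free with probability $q_i$ and is hit with probability at most $q_i/d_i$. If the round is regular, the pair $(i,j)$ is played with probability $q_if_jx_{i,j}$.
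\item[(b)] Round $t$ is regular with probability at least $1-t^{-2}$.
\end{itemize}
\end{lemma}
\paragraph{Proof sketch.} The current state and the ghosts are exchangeable, so the current state is a uniformly random member of the pool. This gives (a). A free arm is always hit with probability of order $1/d_i$. Hence, after $M$ rounds, any given arm is free and any other given arm is busy with constant probability, which gives (b). \QED

\medskip
By (a), every arm is free in at least $\alpha T$ rounds in expectation. This accounts for the factor $\alpha$ and leaves a comparison within single rounds. We write $\sum'_t$ for the sum over the regular rounds $t\le T$.

\begin{lemma}\label{lem:reduce}
Let $\mathcal{L}(t)=\sum_{i,j}q_if_j\mu_{i,j}(z_{i,j}-p_{i,j})$. The $\alpha$-regret of \alg is at most $\E\sum'_t\mathcal{L}(t)+4d+2$.
\end{lemma}

We charge $\mathcal{L}(t)$ to estimation errors, to failures of optimism, and to the exploration of young pairs.

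\begin{definition}[Charges]
In a regular round, let $\delta_{i,j}=|\mub_{i,j}-\mu_{i,j}|$. For $\gamma,v\in[0,1]$, define
\begin{align*}
\Phi_{i,j}(\gamma)&=f_jp_{i,j}\,\gamma\,\delta_{i,j}\,\ind{(i,j)\text{ mature},\ \delta_{i,j}\ge\gamma\eta\mu_{i,j}},\\
\Xi_{i,j}&=\frac{f_jp_{i,j}}{\rho}\cdot\begin{cases}\delta_{i,j}\,\ind{\mu_{i,j}-\mub_{i,j}\ge\eta\mu_{i,j}/200}&\text{if $(i,j)$ is mature},\\ \mu_{i,j}\,\ind{\mub_{i,j}<4\mu_{i,j}}&\text{if $(i,j)$ is young},\end{cases}\\
\Psi_{i,j}(v)&=f_jw_{i,j}\,v\,\ind{\mub_{i,j}\ge v}.
\end{align*}
\end{definition}

Let $\nu_i$ be a median of $\mu_{i,j}$ for $j\sim f$, and let $l_0=\lceil\log_2(1/\eta)\rceil$. Let
\[
\gamma_{i,j,j'}=\min\Big\{1,\ \frac{|\mu_{i,j}-\mu_{i,j'}|}{20\eta\mu_{i,j}}\Big\},
\]
with the value $0$ if $\mu_{i,j}=0$. In the next lemma, it is essential that the arguments and coefficients of the charges are deterministic and do not depend on the round.

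\begin{lemma}\label{lem:charge}
In every regular round,
\begin{align*}
\mathcal{L}(t)\le{}&C\sum_{i,j}\Big[\sum_{l=0}^{l_0}\Phi_{i,j}(2^{-l})+\sum_{j'}f_{j'}\Phi_{i,j}(\gamma_{i,j,j'})+\Xi_{i,j}+\Psi_{i,j}(\nu_i/3)\Big]\\
&+Cd\sum_{i,j}z_{i,j}\Big[d_if_j\sum_{j'}\Psi_{i,j'}(\kappa\mu_{i,j})+\sum_{i'}\Psi_{i',j}(\kappa\mu_{i,j})\Big].
\end{align*}
\end{lemma}
\paragraph{Proof sketch.} The multipliers of \eqref{qp} give a price to every arm and every context. Overbooking earns a surplus proportional to the context prices. By Theorem~\ref{thm:rigid}, the oracle wastes capacity whenever it deviates from $1/d_i$, which earns a surplus proportional to the arm prices. These absorb relative errors of order $\eta$, except on pairs with $p_{i,j}\approx1/d_i$. On those pairs the loss is a covariance, and we expand it in the differences $\mu_{i,j}-\mu_{i,j'}$. \QED

\begin{lemma}\label{lem:sum}
For every pair $(i,j)$, every $T$ and all deterministic $\gamma,v\in[0,1]$,
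\[
\E\sum\nolimits'_t\Phi_{i,j}(\gamma)\le CLd,\qquad \E\sum\nolimits'_t\Xi_{i,j}\le Cd,\qquad \E\sum\nolimits'_t\Psi_{i,j}(v)\le CL .
\]
\end{lemma}
\paragraph{Proof sketch.} Over all plays of a pair with mean $\mu$, the errors exceeding $\gamma\eta\mu$ have expected sum $\mathcal{O}(L/(\gamma\eta))$, and the factor $\gamma$ in $\Phi$ cancels the gap. Optimism fails with probability $\mathcal{O}(\rho)$, which cancels the factor $1/\rho$ in $\Xi$. A young index drops below $v$ after $\mathcal{O}(L/v)$ plays. \QED

\medskip
These lemmas combine to give our main result.

\begin{theorem}\label{thm:main}
Let $\pi$ be \alg. For every CBB instance $I$ with $k$ arms, $m$ contexts and largest delay $d\ge2$, for every horizon $T$, and for $\alpha=\frac d{2d-1}$,
\[
\alpha\Reg^\pi_I(T)\le C\,k\,m\,d\,\log(d)\log(kd),
\]
where $C$ is a universal constant.
\end{theorem}
\begin{proof}
Sum Lemma~\ref{lem:charge} over the regular rounds and apply Lemma~\ref{lem:sum} to each charge. The first line contributes at most $Ckm(l_0+1)Ld$. The second contributes at most $CkmLd$, because $\sum_jd_if_jz_{i,j}\le1$ and $\sum_iz_{i,j}\le1$. Since $l_0=\mathcal{O}(\log d)$ and $L=\mathcal{O}(\log(kd))$, Lemma~\ref{lem:reduce} completes the proof.
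\end{proof}

\section{Hardness of the bandit problem}\label{sec:hard}
The next theorem shows that none of $k$, $m$, $d$ can be dropped from Theorem~\ref{thm:main}, and that the oracle cannot be replaced by \eqref{lp}. Its proof is in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Let $d\ge2$, and let $\pi$ be any algorithm, which may know $T$.
\begin{itemize}
\item[(a)] If $k\ge8$, $m\ge3$ and $T\ge kmd+d^4$, then some instance $I$ with $k$ arms of delay $d$ and $m$ contexts has $\alpha\Reg^\pi_I(T)\ge c\,(km+d\min\{k,m,d\})$.
\item[(b)] If $T\ge d$, then some instance $I$ with one arm of delay $d$ and three contexts has $\alpha T\cdot\Rew^{LP}_I-\Rew^\pi_I(T)\ge c\sqrt{T/d}-1$.
\end{itemize}
\end{theorem}

\appendix
\section{Full-information problem: omitted proofs}\label{app:rigid}
\subsection{Proof of Theorem \ref{thm:rigid}}
Fix the arm $i$ and write $D=d_i$, $s=s_i$, $Z_j=Dz_{i,j}$ and $T'=T+2d$. Extend the i.i.d.\ context sequence to $N=\lceil T'/D\rceil$ blocks of $D$ rounds, with positions $0,\dots,D-1$ in each block. Let $g:[m]\to[-1,1]$ have mean zero and variance $\sigma^2$ under $f$. We first prove that
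\begin{equation}\label{eq:test}
\sum_jf_jZ_jg(j)\le14\sigma^2+6Ds .
\end{equation}

\paragraph{From schedules to paths.} Let $A$ be the set of rounds in which the oracle plays $i$. Each block contains at most one of them, so $N_0=N-|A|$ blocks are empty. Let $r_b$ be the position of the play in block $b$. For an empty block put $r_b=r_{b-1}$, where $r_0=0$. If $r_b<r_{b-1}$, then block $b-1$ is empty. Hence
\begin{equation}\label{eq:path}
\sum_{b=1}^N\big((r_b-r_{b-1})\bmod D\big)\le D(1+N_0),\qquad\sum_{t\in A}g(j_t)\le\sum_{b=1}^Ng_{b,r_b}+N_0,
\end{equation}
where $g_{b,r}$ is the value of $g$ at position $r$ of block $b$.

\paragraph{A potential function.} For $Y:\mathbb{Z}/D\mathbb{Z}\to[0,\infty)$, define
\[
\tilde Y(r)=\max_{h=0,1,2,\dots}2^{-h}Y(r-h),\qquad V(Y)=\sum_r\big((Y(r)-\tfrac12Y(r-1))^+\big)^2 .
\]
We have $\tilde Y(r)=\max\{Y(r),\tilde Y(r-1)/2\}$ and $\tilde Y\ge Y$. Therefore $V(\tilde Y)\le V(Y)$, term by term. The triangle inequality gives $\|Y\|_2\le\frac12\|Y\|_2+\sqrt{V(Y)}$, that is, $\|Y\|_2^2\le4V(Y)$.

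Let $\zeta=\sum_jf_je^{g(j)}$, so that $1\le\zeta\le e^{\sigma^2}$. The variables $\xi_{b,r}=e^{g_{b,r}}/\zeta$ are independent, with mean $1$ and variance at most $\sum_jf_j(e^{g(j)}-1)^2\le3\sigma^2$. Let $Y_0$ be the indicator of position $0$, and put $Y_b(r)=\xi_{b,r}\tilde Y_{b-1}(r)$. Apply $((a+h)^+)^2\le(a^+)^2+2a^+h+h^2$ to each term of $V(Y_b)$. The linear terms have conditional mean zero, so
\[
\E[V(Y_b)\mid Y_{b-1}]\le V(\tilde Y_{b-1})+\tfrac54\cdot3\sigma^2\|\tilde Y_{b-1}\|_2^2\le(1+15\sigma^2)V(Y_{b-1}).
\]
As $V(Y_0)=1$, Jensen's inequality gives $\E\ln\max_rY_N(r)\le\ln2+7.5N\sigma^2$.

By induction and \eqref{eq:path}, every realization satisfies $Y_N(r_N)\ge2^{-D(1+N_0)}\prod_b\xi_{b,r_b}$. Taking logarithms and using \eqref{eq:path} again,
\[
\frac{T'}{D}\sum_jf_jZ_jg(j)=\E\sum_{t\in A}g(j_t)\le9N\sigma^2+2D(1+\E N_0).
\]
Since $D|A|\le T+D$, we have $sT'=T'-D\,\E|A|\ge D$. Thus $D(1+\E N_0)\le2D+sT'\le3sT'$. Also $ND\le\frac32T'$, and \eqref{eq:test} follows.

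\paragraph{Choice of $g$.} Let $\bar H=\sum_jf_jH(Z_j)$ and $g(j)=\frac1{28}\big(\chi(Z_j)-\sum_{j'}f_{j'}\chi(Z_{j'})\big)$. Since $\chi^2\le H$, we have $14\sigma^2\le\bar H/56$. Since $\sum_jf_j(Z_j-1)=-s$ and $|\chi|\le1$,
\[
\sum_jf_jZ_jg(j)=\sum_jf_j(Z_j-1)g(j)\ge(\bar H-s)/28 .
\]
Now \eqref{eq:test} gives $\bar H\le336Ds+2s\le340Ds$. \qed

\section{Bandit problem and regret analysis: omitted proofs}\label{app:bandit}
\subsection{Proof of Lemma \ref{lem:round}}
\paragraph{Part (a).} Let $\mathcal{F}_t$ be generated by the contexts, coins and observed rewards of the rounds before $t-M$, together with the random bits used to draw ghosts in all rounds before $t$. It determines the state at the beginning of round $t-M$ and the indices of all rounds up to $t$. By induction on $\tau$, it also determines the ghosts and the rule of every round $\tau<t$. The true contexts and coins of rounds $t-M,\dots,t-1$ are independent of $\mathcal{F}_t$. Hence, given $\mathcal{F}_t$, the current state and the ghosts of round $t$ are i.i.d.

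Let $\mathcal{G}_t$ be generated by $\mathcal{F}_t$ and the pool, as an unordered multiset. Given $\mathcal{G}_t$, the current state is uniform in the pool, so $i$ is free with probability $q_i$. Regularity and the quantities $x,x',r,\beta$ are $\mathcal{G}_t$-measurable. In a regular round with context $j$, arm $i$ is played as the first candidate with probability $q_ix'_{i,j}$. The probability that $i$ is free while the first candidate is absent or busy is $b_{i,j}$. So $i$ is played as the backup with probability $b_{i,j}r_{i,j}=q_ix''_{i,j}$. Finally, $i$ is hit with probability at most $q_i(\sum_jf_jx_{i,j}+\beta_i)=q_i/d_i$. The last bound also holds in idle rounds.

\paragraph{Part (b).} Every rule, applied to any state, has the following two properties for $i\ne i'$.
\begin{itemize}
\item[(i)] Arm $i$ is hit with probability at most $1.1/d_i$.
\item[(ii)] If $i'$ is free, then with probability at least $0.2/d_{i'}$ arm $i'$ is hit and arm $i$ is not.
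\end{itemize}
Both are clear for idle rounds. In a regular round, (i) follows from \eqref{eq:r}. For (ii), note that $\sum_jf_jx'_{i',j}+\beta_{i'}\ge1/d_{i'}-2\eps\ge0.9/d_{i'}$. So one of the events ``$i'$ is the first candidate'' and ``$i'$ is rested'' has probability at least $0.45/d_{i'}$. Given the first, $i$ is hit with probability at most $\beta_i\le1/2$. The second is independent of whether $i$ is hit, which has probability at most $0.55$. This proves (ii).

Condition on $\mathcal{F}_t$. For $\tau\in[t-d_{i'}+1,t-1]$, let $E_\tau$ be the event that
\begin{center}
$i$ is not hit in $[t-d_i+1,t-1]$,\quad $i'$ is not hit in $[t-2d_{i'}+2,\tau-1]$,\quad and $i'$ is hit at $\tau$.
\end{center}
These events are disjoint and concern only the last $M$ rounds. Each implies that $i$ is free and $i'$ is busy in round $t$.

The second requirement makes $i'$ free at $\tau$, so (ii) applies in that round. In any other round, (i) bounds the conditional probability of violating a requirement by a number $y\le1.1(\frac12+\frac13)<0.92$. Here we use that, if $d_i=d_{i'}=2$, the only requirement on $i$ is in round $\tau$. These numbers $y$ sum to at most $3.3$, and $1-y\ge e^{-3y}$ on $[0,0.92]$. Therefore
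\[
\Prob(i\text{ free and }i'\text{ busy in round }t\mid\mathcal{F}_t)\ge(d_{i'}-1)\frac{0.2}{d_{i'}}e^{-10}\ge2\kappa .
\]
Similarly, (i) alone shows that $i$ is free with conditional probability at least $e^{-3.3}\ge2\kappa$. By Hoeffding's inequality, each of the $k^2$ fractions is below $\kappa$ with probability at most $e^{-2\kappa^2R_t}\le(kt)^{-2}$. A union bound completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:reduce}}
In every round, arm $i$ is free or was hit in one of the previous $d_i-1$ rounds. By Lemma~\ref{lem:round}(a) and the definition of idle rounds, $\Prob(i\text{ hit at }t)\le\Prob(i\text{ free at }t)/d_i$. Summing over $t$,
\[
\sum_{t\le T}\Prob(i\text{ free at }t)\ge\frac{T}{1+(d_i-1)/d_i}\ge\alpha T .
\]
Let $V_i=\sum_jf_j\mu_{i,j}z_{i,j}$, so that $\sum_iV_i\le1$. By \eqref{eq:opt} and Lemma~\ref{lem:round},
\[
\alpha\Rew^*_I(T)\le2d+\sum_{t\le T}\sum_i\Prob(i\text{ free at }t)V_i\le2d+M+\sum_{t\ge1}t^{-2}+\E\sum\nolimits'_t\sum_iq_iV_i .
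\]
By Lemma~\ref{lem:round}(a) and $x\ge p$, the algorithm earns at least $\E\sum'_t\sum_{i,j}q_if_j\mu_{i,j}p_{i,j}$. Subtracting gives the claim. \qed

\subsection{Proof of Lemma \ref{lem:charge}}
The argument is deterministic and concerns one regular round.

\paragraph{Optimality conditions.} The program \eqref{qp} has linear constraints and a differentiable concave objective. Hence there are nonnegative multipliers $\Theta_i$, $f_jU_j$, $\Theta'_i$, $f_jU'_j$ for \eqref{c1}--\eqref{c4}, each zero unless its constraint is tight, such that
\begin{align}
\text{mature pairs:}\quad&q_i\mub_{i,j}\big(1-\eta\chi(d_ip_{i,j})\big)-\Theta_i-U_j\ \begin{cases}\ge0&\text{if }p_{i,j}>\rho,\\ \le0&\text{if }p_{i,j}<1;\end{cases}\label{eq:kktm}\\
\text{young pairs:}\quad&q_i\mub_{i,j}\le\Theta_i+\Theta'_i+U'_j,\quad\text{with equality if }w_{i,j}>0.\label{eq:kkty}
\end{align}

\paragraph{Separating the arms.} If $U_j>0$, then $\sum_ip_{i,j}=1+\eps$. As $\sum_iz_{i,j}\le1$ and $k\rho\le\eps/4$, every $j$ satisfies
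\begin{equation}\label{eq:over}
U_j\sum_i\Big[(z_{i,j}-p_{i,j})+\frac\eps4(z_{i,j}+p_{i,j})+\rho\Big]\le0 .
\end{equation}
Fix an arm $i$ and drop it from the subscripts. Put
\[
\theta=\frac{\Theta_i}{q_i},\quad u_j=\frac{U_j}{q_i},\quad Z_j=d_iz_{i,j},\quad P_j=d_ip_{i,j},\quad e_j=Z_j-1,\quad y_j=P_j-1,\quad H_j=H(Z_j).
\]
Also put $\varrho=d_i\rho\le\eta/4$ and $\omega=d_i\sum_jf_jw_{i,j}\le\eta/100$. By \eqref{eq:over}, we have $\mathcal{L}(t)\le\sum_iq_i\Lambda_i/d_i$, where
\[
\Lambda_i=\sum_jf_j\Big[(\mu_j-u_j)(Z_j-P_j)-\frac\eps4u_j(Z_j+P_j)-\varrho u_j\Big].
\]
If $\theta>0$, then \eqref{c1} is tight, and so $\sum_jf_j(Z_j-P_j)=\omega-s$. In all cases, therefore,
\begin{equation}\label{eq:Lambda}
\Lambda_i=\sum_jf_j\ell_j+\theta(\omega-s)-\Big(\frac\eps4-3\eta\Big)\sum_jf_ju_j(Z_j+P_j),
\end{equation}
where
\[
\ell_j=(\mu_j-\theta-u_j)(Z_j-P_j)-3\eta u_j(Z_j+P_j)-\varrho u_j .
\]
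Call a mature pair {\em accurate} if $\delta_j\le\eta\mub_j/100$. Define
\begin{gather*}
J=\{j:\ (i,j)\text{ is mature and accurate},\ |y_j|<\tfrac12,\ u_j<\theta\},\qquad K_j=\frac{1+|Z_j-P_j|}{20}+\frac{|e_j|}2,\\
B_j=\begin{cases}\delta_j\big(P_j+Z_j\ind{\mub_j<\mu_j}\big)\ind{(i,j)\text{ is not accurate}}&\text{if $(i,j)$ is mature},\\ \mu_jZ_j\ind{\mu_j>\theta/2}&\text{if $(i,j)$ is young}.\end{cases}
\end{gather*}

\paragraph{Contexts outside $J$.} We claim that
\begin{equation}\label{eq:out}
\ell_j\le\eta\theta(27H_j-K_j)+81B_j\qquad\text{for }j\notin J.
\end{equation}
We omit $j$ in the proof of this claim.

Suppose the pair is young, so that $P=\varrho$. Then $\ell\le(\mu-\theta)Z+\varrho\theta\le B-\theta Z/2+\eta\theta/4$, and $K\le\frac34+Z$. Hence $\ell+\eta\theta K\le B+\eta\theta(1+Z)-\theta Z/2$. If $Z\ge\frac12$, this is at most $B$. If $Z<\frac12$, then $H\ge\frac14$ and it is at most $B+6\eta\theta H$.

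Suppose the pair is mature. Let $\psi=\chi(P)/(1-\eta\chi(P))$. It has the sign of $y$, and $|\psi-\chi(P)|\le2\eta$. Define $\lambda$ by
\begin{equation}\label{eq:lambda}
\mub=(\theta+u)(1+\eta\psi)+\lambda .
\end{equation}
Since $1+\eta\psi=1/(1-\eta\chi(P))$, condition \eqref{eq:kktm} shows that $\lambda>0$ only if $P=d_i\ge Z$, and that $\lambda<0$ only if $P=\varrho$. In the latter case $|\lambda|\le\theta+u$. Thus
\[
\lambda(Z-P)\le-\lambda^+|Z-P|+\varrho(\theta+u)\ind{Z<\varrho}\le-\lambda^+|Z-P|+\varrho u+\eta\theta H .
\]
An accurate pair has $\delta\le\eta(\theta+u)/50+\lambda^+$ by \eqref{eq:lambda}. Any other mature pair has $(\mu-\mub)(Z-P)\le B$. Writing $\mu-\theta-u=(\mu-\mub)+\eta(\theta+u)\psi+\lambda$, we obtain
\begin{equation}\label{eq:mature}
\ell\le\eta\theta\Big[\psi(Z-P)+\frac{|Z-P|}{50}+H\Big]-\eta u(Z+P)+B .
\end{equation}
We have $Z-P=e-y$ and $|e|\le16H+\frac1{16}$, so
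\[
\psi(Z-P)+\frac{|Z-P|}{50}+K\le1.58|e|+0.05+0.07|y|-\psi y\le26H+\big(0.15+0.07|y|-\psi y\big).
\]
If $|y|\ge\frac12$, then $\psi y\ge0.49|y|$, so the last bracket is negative and \eqref{eq:out} follows.

If $|y|<\frac12$, the bracket is at most $0.2$, and $\lambda=0$ because $\varrho<P<d_i$. As $j\notin J$, either $u\ge\theta$ or the pair is not accurate. In the first case $0.2\eta\theta\le\eta uP$. In the second case $\mub\ge\theta/2$, so $B\ge\delta P\ge\eta\theta/400$ and $0.2\eta\theta\le80B$. In both cases \eqref{eq:mature} gives \eqref{eq:out}.

\paragraph{Contexts in $J$.} Let $F=\sum_{j\in J}f_j$, and suppose for now that $F>0$. Then $\theta>0$. For $j\in J$, equation \eqref{eq:lambda} holds with $\lambda=0$. Hence $\mu_j$ and $\mub_j$ lie in $[\theta/2,3\theta]$, and $\xi_j=(\mu_j-\mub_j)/(\eta\theta)$ satisfies $|\xi_j|\le0.03$. Put $g_j=\psi_j+\xi_j$. Then
\begin{equation}\label{eq:g}
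\eta\theta g_j=\mu_j-\theta-u_j(1+\eta\psi_j),\qquad|g_j-y_j|\le\tfrac1{20},\qquad\ell_j\le\eta\theta g_j(e_j-y_j).
\end{equation}
Let $\bar g$ and $\bar y$ be the $f$-weighted averages over $J$, and let $W=\sum_{j\in J}f_j(e_j-y_j)$. We split
\[
\sum_{j\in J}f_jg_j(e_j-y_j)=\bar gW+\sum_{j\in J}f_j(g_j-\bar g)(e_j-y_j).
\]
For the first term, recall that $\sum_jf_je_j=-s$ and $\sum_jf_j(e_j-y_j)=\omega-s$. These give
\[
\bar yW\le\bar y\sum_{j\in J}f_je_j\le\frac12\Big(s+\sum_{j\notin J}f_j|e_j|\Big),\qquad|W|\le\omega+s+\sum_{j\notin J}f_j|Z_j-P_j| .
\]
Therefore
\begin{equation}\label{eq:mean}
\bar gW\le\bar yW+\frac{|W|}{20}\le s+\omega+\sum_{j\notin J}f_jK_j-\frac{1-F}{20}.
\end{equation}
For the second term, $|g_j-\bar g|\le2$ implies $(g_j-\bar g)e_j\le(g_j-\bar g)^2/16+4H_j$. (Consider $|e_j|\le1$ and $|e_j|>1$ separately.) Writing the variance and the covariance as sums over pairs, the second term is at most
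\[
4\sum_{j\in J}f_jH_j+\frac1{2F}\sum_{j,j'\in J}f_jf_{j'}\Big[\frac{(g_j-g_{j'})^2}{16}-(g_j-g_{j'})(y_j-y_{j'})\Big].
\]
Here $y_j-y_{j'}=(1-\eta y_j)(1-\eta y_{j'})\big((g_j-g_{j'})-(\xi_j-\xi_{j'})\big)$, and the product of the first two factors lies in $[\frac12,2]$. With $G_{j,j'}=|g_j-g_{j'}|$, the square bracket is thus at most $2G_{j,j'}(|\xi_j|+|\xi_{j'}|)-\frac25G_{j,j'}^2$. By symmetry,
\begin{equation}\label{eq:cov}
\sum_{j\in J}f_j(g_j-\bar g)(e_j-y_j)\le4\sum_{j\in J}f_jH_j+Q,\qquad Q=\frac2F\sum_{j,j'\in J}f_jf_{j'}G_{j,j'}\Big(|\xi_j|-\frac{G_{j,j'}}{10}\Big)^+ .
\end{equation}

\paragraph{Using rigidity.} Insert \eqref{eq:out} and \eqref{eq:g}--\eqref{eq:cov} into \eqref{eq:Lambda}. The terms $K_j$ cancel. Theorem~\ref{thm:rigid} and the choice of $\eta$ give $\eta(27\sum_jf_jH_j+s)\le s$. As $P_j\ge\frac12$ on $J$, we arrive at
\begin{equation}\label{eq:master}
\Lambda_i\le2\theta\omega+\eta\theta\Big(Q-\frac{1-F}{20}\Big)-\frac\eps{10}\sum_{j\in J}f_ju_j+81\sum_jf_jB_j .
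\end{equation}
If $F=0$, this holds with $Q=0$, by \eqref{eq:out} and $K_j\ge\frac1{20}$.

Suppose $F\le\frac12$. Since $G(|\xi|-G/10)\le2.5\xi^2$, we have $Q\le5F(0.03)^2<0.005$. Also $2\omega\le0.02\eta$ and $(1-F)/20\ge0.025$. Thus $\Lambda_i\le81\sum_jf_jB_j$.

Suppose $F>\frac12$. Then the median $\nu_i$ lies in $[\theta/2,3\theta]$. By \eqref{eq:kkty}, $w_{i,j}>0$ implies $\mub_j\ge\theta\ge\nu_i/3$. Hence
\[
2\theta\omega\le12d_i\sum_j\Psi_{i,j}(\nu_i/3).
\]
To bound $Q$, fix $j,j'\in J$ and let $A=\eta\theta G_{j,j'}$, $\Gamma=|\mu_j-\mu_{j'}|$ and $Y=2(u_j+u_{j'})$. By \eqref{eq:g}, $|A-\Gamma|\le Y$. Since $F>\frac12$ and $\theta\ge\mu_j/3$, the coefficient of $f_jf_{j'}$ in $\eta\theta Q$ is at most
\[
X=\frac{12A(\delta_j-A/10)^+}{\eta\mu_j}.
\]
Accuracy gives $\delta_j\le\eta\mu_j$. There are three cases.
\begin{itemize}
\item If $\delta_j>\eta^2\mu_j$, take $l\in\{0,\dots,l_0\}$ with $2^{-l}\le\delta_j/(\eta\mu_j)<2^{1-l}$. Then
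\[X\le30\delta_j^2/(\eta\mu_j)\le60\cdot2^{-l}\delta_j\,\ind{\delta_j\ge2^{-l}\eta\mu_j}.\]
\item If $\delta_j\le\eta^2\mu_j$ and $\Gamma\le2Y$, then $A\le3Y$ and $X\le72\eta(u_j+u_{j'})$. These terms contribute at most $144\eta\sum_{j\in J}f_ju_j$ in total, which the third term of \eqref{eq:master} cancels.
\item If $\delta_j\le\eta^2\mu_j$ and $\Gamma>2Y$, then $\Gamma/2\le A\le3\Gamma/2$. So
\[X\le\frac{18\Gamma\delta_j}{\eta\mu_j}\ind{\delta_j\ge\Gamma/20}\le360\,\gamma_{i,j,j'}\,\delta_j\,\ind{\delta_j\ge\gamma_{i,j,j'}\eta\mu_j}.\]
\end{itemize}
On $J$ we have $f_j\le2d_if_jp_{i,j}$. For every value of $F$, we conclude that
\begin{equation}\label{eq:arm}
\frac{\Lambda_i}{d_i}\le C\sum_j\Big[\sum_{l=0}^{l_0}\Phi_{i,j}(2^{-l})+\sum_{j'}f_{j'}\Phi_{i,j}(\gamma_{i,j,j'})+\Psi_{i,j}(\nu_i/3)+\frac{f_jB_j}{d_i}\Big].
\end{equation}

\paragraph{Charging the terms $B_j$.} A mature pair that is not accurate has $\delta_j\ge\eta\mu_j/200$. (Consider $\mub_j\ge\mu_j/2$ and $\mub_j<\mu_j/2$ separately.) Since $z_{i,j}\le1\le p_{i,j}/\rho$, we get $f_jB_j/d_i\le2^8\Phi_{i,j}(2^{-8})+\Xi_{i,j}$. Note that $l_0\ge8$.

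A young pair with $B_j>0$ has $\mu_j>\theta/2$ and $f_jB_j/d_i=f_jz_{i,j}\mu_j$. If $\mub_j<4\mu_j$, this is at most $\Xi_{i,j}$. Otherwise \eqref{eq:kkty} gives $\Theta'_i+U'_j\ge2q_i\mu_j$, so one of these two multipliers is at least $\kappa\mu_j>0$. The corresponding constraint, \eqref{c3} or \eqref{c4}, is tight. By \eqref{eq:kkty}, every pair with $w>0$ in that constraint has index at least $\kappa\mu_j$. Hence
\[
\sum_{j'}\Psi_{i,j'}(\kappa\mu_j)=\frac{\kappa\mu_j\eta}{100d_i}\qquad\text{or}\qquad\sum_{i'}\Psi_{i',j}(\kappa\mu_j)=\kappa\mu_jf_j\eps .
\]
As $1/\eta$ and $1/\eps$ are $\mathcal{O}(d)$, in both cases
\[
f_jz_{i,j}\mu_j\le Cd\,z_{i,j}\Big[d_if_j\sum_{j'}\Psi_{i,j'}(\kappa\mu_j)+\sum_{i'}\Psi_{i',j}(\kappa\mu_j)\Big].
\]
Substitute these bounds in \eqref{eq:arm} and sum over $i$, using $q_i\le1$. \qed

\subsection{Proof of Lemma \ref{lem:sum}}
Fix the pair and write $\mu=\mu_{i,j}$. We realize its successive rewards as one infinite i.i.d.\ Bernoulli sequence with partial sums $S_n$. We use the Chernoff bound $\Prob(S_n\le n\mu-a)\le e^{-a^2/(2n\mu)}$ for $a\ge0$. For the first two claims we may assume $\mu>0$, and for the first also $\gamma>0$, since otherwise the charges vanish. Sums over $n$ range over $1,2,4,\dots$

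\paragraph{From rounds to samples.} Let $G_n\ge0$ be a function of the first $n$ rewards, with $G_0=0$. A play made while $n_{i,j}=n\ge1$ has serial number between $n+1$ and $2n+M$. By Lemma~\ref{lem:round}(a), $q_i\ge\kappa$ and $x\ge p$,
\begin{equation}\label{eq:samples}
\E\sum\nolimits'_tf_jp_{i,j}G_{n_{i,j}}\le\frac1\kappa\,\E\sum\nolimits'_t\ind{(i,j)\text{ is played at }t}G_{n_{i,j}}\le\frac1\kappa\sum_n(n+M)\,\E G_n .
\end{equation}
Next let $a,V,g>0$. Suppose that random variables $D_n\ge0$ satisfy $\E D_n\le a\sqrt{V/n}$ for all $n$, and $\E D_n^4\le a(V/n)^2$ for $n\ge V/g^2$. Then
\begin{equation}\label{eq:dyadic}
\sum_n(n+M)\,\E[D_n\ind{D_n\ge g}]\le aM\sum_n\sqrt{\frac Vn}+a\sum_{n<V/g^2}\sqrt{Vn}+a\sum_{n\ge V/g^2}\frac{V^2}{ng^3}\le Ca\Big(M\sqrt V+\frac Vg\Big).
\end{equation}

\paragraph{The charge $\Phi$.} Let $\mub_n$ be the index after $n$ samples, and let $D_n=|\mub_n-\mu|\,\ind{S_n\ge L}$. Then $D_n\le|S_n/n-\mu|+4\sqrt{LS_n}/n$, so $\E D_n\le5\sqrt{L\mu/n}$. If $n\mu\ge1$, then $\E(S_n-n\mu)^4\le4(n\mu)^2$ and $\E S_n^2\le2(n\mu)^2$, so $\E D_n^4\le C(L\mu/n)^2$. Apply \eqref{eq:samples} and \eqref{eq:dyadic} with $V=L\mu$ and $g=\gamma\eta\mu$, noting that $V/g^2\ge1/\mu$. This gives
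\[
\E\sum\nolimits'_t\Phi_{i,j}(\gamma)\le C\gamma\Big(M\sqrt L+\frac L{\gamma\eta}\Big)\le CLd .
\]

\paragraph{The charge $\Xi$.} Now let $D_n=(\mu-\mub_n)^+\,\ind{S_n\ge L}$ and $Y_n=(\sqrt{n\mu}-\sqrt{S_n}-\sqrt L)^+$. Then $D_n\le2Y_n\sqrt{\mu/n}$. For $y\ge0$, the event $Y_n>y$ implies $S_n\le n\mu-(\sqrt L+y)\sqrt{n\mu}$. Its probability is therefore at most $e^{-(\sqrt L+y)^2/2}\le\rho e^{-y^2/2}$. So \eqref{eq:dyadic} applies with $a=C\rho$, $V=\mu$ and $g=\eta\mu/200$. By \eqref{eq:samples}, the rounds in which the pair is mature contribute at most $C(M+1/\eta)\le Cd$.

A young pair with index below $4\mu$ has $S_n<L<n\mu/4$. This event has probability at most $e^{-n\mu/4}\le\rho e^{-n\mu/8}$. By \eqref{eq:samples}, these rounds contribute at most $C(1+M)\sum_nn\mu e^{-n\mu/8}\le Cd$.

\paragraph{The charge $\Psi$.} Let $v>0$. If $\Psi_{i,j}(v)>0$ in round $t$, then the pair is young and $n_{i,j}\le16L/v$. So it was played fewer than $N=\lceil32L/v\rceil$ times before round $t-M$. By Lemma~\ref{lem:round}(a), $\E\sum'_t\Psi_{i,j}(v)$ is at most $v/\kappa$ times the expected number of plays of the pair in such rounds. Each of these plays is among the first $N$, or occurs within $M$ rounds after the $N$-th. Given the whole past, a young pair is played with probability at most
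\[
f_j(x'_{i,j}+r_{i,j})\le3f_jx_{i,j}/\kappa\le3(\rho+\eta)/\kappa\le1/d,
\]
by \eqref{eq:r} and \eqref{c3}. The expected number is thus at most $N+2$, and $v(N+2)/\kappa\le CL$. \qed

\section{Hardness results: omitted proofs}\label{app:hard}
\subsection{Proof of Theorem \ref{thm:hard}}
All rewards are Bernoulli and all delays equal $d$. In each construction we bound the regret averaged over a random instance. For (a) it suffices to prove the two terms separately.

\paragraph{The term $km$.} Take $m-1$ contexts of probability $f=1/(4dm)$, and one null context under which all rewards are zero. Each non-null context has an independent, uniformly random good arm of mean $\theta=k/(8fT)\le1$. All other means are zero. The oracle can play the good arm at every non-null context preceded by no other non-null context within $d-1$ rounds. So $\alpha\Rew^*_I(T)\ge\frac12\cdot\frac34(m-1)\theta fT$.

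Fix a non-null context $j$. Couple the run of $\pi$ with a run in which $j$ never pays, so that the two agree until the first reward under $j$. The second run is independent of the good arm of $j$, and in each round it plays that arm under $j$ with probability at most $f/k$. Hence the runs separate with probability at most $\theta fT/k=1/8$. The expected reward of $\pi$ under $j$ is therefore at most $\theta f(1/k+1/8)\le\theta f/4$ per round. The $\alpha$-regret is at least $(m-1)\theta fT/8=k(m-1)/64$.

\paragraph{A perturbed tight instance.} The remaining claims use a perturbation of the tight instance of \cite[Theorem 3]{BPCS21}. Let $\theta\le\frac18$ and $\delta\le\frac12$ satisfy
\begin{equation}\label{eq:tune}
\theta\delta^2T/d=2^{-12},
\end{equation}
and put $\lambda=\theta/(d-1)$ and $\varphi=\lambda/(1-\theta)$. Note that $\alpha(\lambda+\theta/d)=\lambda$. There are $h$ active arms. Each has a private context of probability $\varphi$, under which its mean is $1$. Two common contexts $a$ and $b$ share the remaining probability equally. For independent uniform signs $\sigma_i$, active arm $i$ has $\mu_{i,a}=\theta(1+\sigma_i\delta)$ and $\mu_{i,b}=\theta(1-\sigma_i\delta)$. All other means are zero, and any further contexts have probability zero.

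We bound the reward of $\pi$ from an active arm $i$ by writing the mean of each play as $\theta+(\mu-\theta)$. The terms $\theta=(d-1)\lambda$ add up to at most $\lambda$ per round in which the arm is unavailable, plus $\lambda d\le2\theta$. Under the private context, the terms $\mu-\theta$ contribute in expectation at most $\varphi(1-\theta)=\lambda$ per round in which the arm is available. The expected reward is thus at most
\[
\lambda T+2\theta+\theta\delta\,\E[\sigma_i(N_{i,a}-N_{i,b})],
\]
where $N_{i,j}$ counts the plays of $(i,j)$ and $N_{i,a}+N_{i,b}\le2T/d$.

Fix the other signs. Each play under $a$ or $b$ adds at most $16\theta\delta^2$ to the KL divergence between the runs with $\sigma_i=\pm1$. By \eqref{eq:tune} the divergence is at most $1/128$, so by Pinsker's inequality the total variation distance is at most $1/16$. Hence $\E[\sigma_i(N_{i,a}-N_{i,b})]\le T/(8d)$, and on average over the signs
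\begin{equation}\label{eq:online}
\Rew^\pi_I(T)\le h\Big(\lambda T+2\theta+\frac{\theta\delta T}{8d}\Big).
\end{equation}

\paragraph{Part (b).} Take $h=1$, $\theta=\frac18$ and $\delta=\sqrt{d/(512T)}$. Then $\varphi\le1/(2d)$. The LP can put rate $\varphi$ on the private context and rate $1/d-\varphi$ on the better common context. So $\Rew^{LP}_I\ge\lambda+\theta/d+\theta\delta/(2d)$, and $\alpha T\cdot\Rew^{LP}_I\ge\lambda T+\theta\delta T/(4d)$. Subtracting \eqref{eq:online} proves (b).

\paragraph{The term $d\min\{k,m,d\}$.} We may assume $d\ge100$, since otherwise the term is $\mathcal{O}(1)$. Take $h=\min\{k,m-2,\lfloor d/7\rfloor\}$ and $\delta=50/d$, and define $\theta$ by \eqref{eq:tune}. As $T\ge d^4$, we have $\theta\le10^{-7}/d$.

We build a schedule for the oracle. First serve the active arms in cyclic order, each at the first feasible occurrence of its better common context. The $n$-th play occurs at time
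\[
t_n=\max\{t_{n-1},\,t_{n-h}+d-1\}+X_n,
\]
where $t_0=0$ and the second entry is omitted for $n\le h$. The variable $X_n$ is independent of the earlier play times and is geometric with success probability at least $0.4$, so $\E e^{X_n/4}\le2.3$. Let $\tau=(d+6)/h\ge7$. Bounding the exponential of the maximum by a sum, and using $2\cdot2.3\,e^{-7/4}\le1$, induction gives $\E e^{t_n/4}\le e^{\tau n/4}$. Thus $\Prob(t_n>T)\le e^{(\tau n-T)/4}$. Summing over $n\le T/\tau$, at least $T/\tau-3$ plays occur by time $T$ in expectation.

Next, play each active arm at every occurrence of its private context that has no other occurrence in the preceding $d-1$ rounds. Each such play forces the deletion of at most two common plays, and so gains at least $1-4\theta$. Using $\varphi\ge\lambda$, $d\varphi\le3\theta$ and $\theta\le1/d$,
\[
\Rew^*_I(T)\ge\theta(1+\delta)\Big(\frac{hT}{d+6}-3\Big)+hT\varphi(1-d\varphi)(1-4\theta)\ge hT\Big(\lambda+\frac\theta d+\frac\theta d\Big(\delta-\frac{23}d\Big)\Big)-6\theta .
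\]
Hence $\alpha\Rew^*_I(T)\ge h(\lambda T+\theta\delta T/(4d))-6\theta$. By \eqref{eq:online} and \eqref{eq:tune}, the average $\alpha$-regret is at least
\[
\frac{h\theta\delta T}{8d}-8h\theta=\frac{h}{2^{15}\delta}-8h\theta\ge c\,hd .
\]
This completes the proof of (a). \qed

\end{document}
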